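# ONE MEASURE, TWO DIRECTIONS: THE SYMMETRY OF THE $V_\alpha$ BOUND BREAKS AT $\alpha=2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $V_\alpha$ generalization bound has a forward form, based on $V_\alpha(S;W)$, and a reverse form, based on $V_\alpha(W;S)$. For every finite $\alpha$, we determine the worst-case sample cost of passing from one to the other when the learner may be redesigned. We consider bounded losses on countable spaces, with accuracy required on a given family of distributions. The tolerance is a fixed small constant, which a conversion may increase sixfold. Passing from the reverse form to the forward form costs a factor $\Theta(\alpha)$ in sample size. The opposite passage costs $\Theta(1/(2-\alpha))$ for $\alpha<2$ and can be impossible for $\alpha\ge2$. Our main example is the task of naming one letter of a word from noisy copies. An accurate learner for it has $V_2(S;W)=\mathcal O(n^{-1/2})$, yet every accurate learner, at every sample size, has unbounded $V_2(W;S)$.

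## 1 INTRODUCTION

Information-theoretic generalization bounds rest on one principle: a hypothesis $W$ that depends weakly on the sample $S$ cannot overfit it. Xu & Raginsky (2017) measured this dependence by mutual information. The paper *One Measure, Many Bounds* (henceforth OMMB) uses the correlation measure $V_\alpha$ of Mojahedian et al. (2019), and singles out $\alpha=2$ as a variance-based notion of stability. Momeni Hamaneh et al. (2026) develop the same framework and apply larger orders to heavy-tailed losses.

Unlike mutual information, $V_\alpha$ depends on the order of its arguments. OMMB (equation 11) therefore derives two bounds and takes the smaller. Asymmetry for a given joint distribution is well known, also for the closely related Sibson information (Verdú, 2015; Esposito et al., 2021; 2024). It does not tell us whether the two forms can certify the same learning problems, since a learner that is poor for one form might be replaced by a better one.

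Earlier work suggests that a replacement should exist. Replicability, total variation indistinguishability, perfect generalization and approximate differential privacy can be converted into one another for general statistical tasks, under cardinality assumptions (Bun et al., 2023; Kalavasis et al., 2023). For binary classification, Moran et al. (2023) place mutual information in the same equivalence class. The lower bounds of Bassily et al. (2018) and Livni & Moran (2020) force the mutual information to be large, so they obstruct both forms at once. To our knowledge, no earlier result separates the two forms for all learners.

Our proofs draw on three established ideas. Correlated sampling followed by a vote is a standard way to amplify stability (Ghazi et al., 2021; Bun et al., 2023; Kalavasis et al., 2023). Ramsey's theorem was used to reduce to comparison-based learners by Alon et al. (2019) and Livni & Moran (2020). Chase et al. (2023) used a fixed-point argument to force a learner to spread its output. We combine the last two with a noise distribution that has many scales.

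**Contributions.** In the setting described in the abstract, we prove the following.

1. **An Impossibility Theorem for the Reverse Form:** For an explicit problem, an accurate learner has $V_\alpha(S;W)=\mathcal O(\sqrt{\alpha/n})$ for all $\alpha\le n/2$. Every accurate learner has unbounded $V_\alpha(W;S)$ once $\alpha>2-1/n$. Orders $\alpha\le2-4/n$ are attainable, so this threshold is nearly exact.

2. **A Problem on Which the Reverse Form Wins:** For a decoding problem of dimension $d$, the reverse measure is small with $\mathcal O(\alpha^2+d)$ samples. The forward measure requires $\Omega(\alpha d)$.

3. **Matching Conversions:** A single voting procedure shows that both separations are optimal, up to constants depending on the tolerance.

Section 2 fixes notation and Section 3 gives the conversions. Sections 4 and 5 present the two separations, and Section 6 concludes. Complete proofs are in the appendices.

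## 2 PRELIMINARIES

### 2.1 STATISTICAL LEARNING SETUP

A *learning problem* consists of countable spaces $\mathcal Z$ and $\mathcal W$, a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, and a family $\mathcal P$ of distributions on $\mathcal Z$. A learner is a kernel $p(w|s)$ applied to $S\sim\mu^{\otimes n}$. Its output marginal is $p(w)=\mathbb E_S\,p(w|S)$. Write $L_\mu$ and $L_S$ for the population and empirical risks. The learner's *excess risk* is

$$\sup_{\mu\in\mathcal P}\Big\{\mathbb E L_\mu(W)-\inf_w L_\mu(w)\Big\}.$$

Throughout, $1\le\alpha<\infty$, the Hölder conjugate of $\alpha$ is $\alpha'$, and $C$ denotes an absolute constant.

### 2.2 THE TWO FORMS OF THE BOUND

Omitting hypotheses with $p(w)=0$, the forward and reverse measures are

$$F_\alpha:=V_\alpha(S;W)=\sum_w\big\|p(w|S)-p(w)\big\|_\alpha,$$

$$R_\alpha:=V_\alpha(W;S)=\mathbb E_S\Big(\sum_w\frac{|p(w|S)-p(w)|^\alpha}{p(w)^{\alpha-1}}\Big)^{1/\alpha}.$$

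Both are at least $V_1:=F_1=R_1$. The bound of OMMB is

$$\overline{\mathrm{gen}}\le\min\Big\{\sup_w\|L_S(w)-L_\mu(w)\|_{\alpha'}\,F_\alpha,\ \ \sup_s\|L_s(W)-L_\mu(W)\|_{\alpha'}\,R_\alpha\Big\}.\tag{1}$$

**Definition 2.1.** *The forward sample complexity $n^F_\alpha(\delta)$ is the least $n$ for which some learner has excess risk at most $\delta$ and satisfies $F_\alpha\le\delta$ for every distribution $\mu$. It is infinite if there is no such $n$. The reverse sample complexity $n^R_\alpha(\delta)$ is defined with $R_\alpha$ instead.*

Our results also hold if the measures need only be small on $\mathcal P$. The conversion uses its hypothesis only on $\mathcal P$, and all our hard distributions belong to $\mathcal P$.

### 2.3 BASIC PROPERTIES

Two auxiliary quantities will be convenient:

$$U_\alpha=\mathbb E_S\Big(\sum_w\frac{p(w|S)^\alpha}{p(w)^{\alpha-1}}\Big)^{1/\alpha},\qquad J_\alpha=\sum_w\frac{\mathbb E_S|p(w|S)-p(w)|^\alpha}{p(w)^{\alpha-1}}.$$

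The triangle inequality and Jensen's inequality give

$$U_\alpha-1\le R_\alpha\le J_\alpha^{1/\alpha}.\tag{2}$$

Norms and the function $(u,v)\mapsto|u|^\alpha/v^{\alpha-1}$ are convex and positively homogeneous. Hence $F_\alpha$ and $J_\alpha$ are convex in the kernel, and merging outputs does not increase $F_\alpha$, $J_\alpha$ or $U_\alpha$.

We also use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $\phi$ is a function of independent variables and $\phi^{(b)}$ is its value after resampling the $b$-th variable, then

$$\mathrm{Var}\,\phi\le\sum_b\mathbb E\,(\phi-\phi^{(b)})_+^2.\tag{3}$$

## 3 CONVERTING BETWEEN THE TWO FORMS

We begin with what is possible for every problem. The following theorem uses the standard voting method and sets the benchmark for our lower bounds. It is proved in Appendix A.

**Theorem 3.1.** *Suppose an $m$-sample learner has excess risk at most $\varepsilon$ and satisfies $V_1\le\rho$ on $\mathcal P$. For each integer $k\ge1$, there is a $km$-sample learner with excess risk at most $2\varepsilon+\pi\rho$ that satisfies, for every $\mu$,*

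$$F_\alpha\le C\sqrt{\alpha/k}\quad(1\le\alpha\le k/2),\qquad R_\alpha\le C/\sqrt k\quad(1\le\alpha\le2-4/k).$$

Either measure controls $V_1$, so the theorem applies in both directions.

**Corollary 3.1.** *For every learning problem and $0<\delta<1$,*

$$n^F_\alpha(6\delta)\le\frac{C\alpha}{\delta^2}\,n^R_\alpha(\delta).$$

*If $\alpha<2$, then also*

$$n^R_\alpha(6\delta)\le\Big(\frac{C}{\delta^2}+\frac4{2-\alpha}\Big)n^F_\alpha(\delta).$$

## 4 THE $\alpha\ge2$ CASE: FAILURE OF THE REVERSE FORM

The second conversion degenerates at the variance case $\alpha=2$. Our main result shows that every conversion must do so.

**Definition 4.1** (The Letter Problem). *An example is a finite nonempty word $z$ over $\mathbb N$. A hypothesis is a pair $(i,a)\in\mathbb N^2$. Its loss is $0$ if the $i$-th letter of $z$ exists and equals $a$, and is $1$ otherwise. The family $\mathcal P_\delta$ consists of the finitely supported distributions on $\mathbb N^t$, over all lengths $t$, for which independent draws $Z,Z'$ satisfy*

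$$\frac1t\sum_{i=1}^t\Pr(Z_i\ne Z_i')\le\delta.$$

**Theorem 4.1.** *Consider the letter problem with $0<\delta\le1/36$ and any sample size $n\ge1$.*

*(a) Some learner has excess risk at most $9\delta$ and satisfies, for every $\mu$,*

$$F_\alpha\le C\sqrt{\alpha/n}\quad(1\le\alpha\le n/2),\qquad R_\alpha\le C/\sqrt n\quad(1\le\alpha\le2-4/n).$$

*(b) If $\alpha>2-1/n$, then every learner with excess risk at most $1/4$ satisfies*

$$\sup_{\mu\in\mathcal P_\delta}R_\alpha=\infty.$$

*Proof Sketch.* For (a), apply Theorem 3.1 to the learner that reports a random letter of one example.

For (b), Ramsey's theorem lets us assume that the learner only compares letters. Brouwer's theorem then gives noise levels at which it spreads its output over many positions. Across those positions, a typical sample contains many accidental repetitions of rare letters. The learner sometimes reports one, producing a large likelihood ratio.

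The learner could hide this by also reporting rare letters on weaker evidence, which raises their marginal probability. We include $n$ widely separated scales of rarity and show that it cannot hide all of them. The full proof is in Appendix B. $\square$

**Remark** (Consequence for the Bound). *At $\alpha=2$, the learner in (a) makes the first term of (1) $\mathcal O(1/n)$. The second term is unbounded over $\mathcal P_\delta$ for every learner in (b). Indeed, such a learner has risk at most $1/2$, while $\sup_s\mathbb E_WL_s(W)=1$. The factor multiplying $R_2$ is therefore at least $1/2$.*

**Remark** (Why Long Words Are Needed). *For a deterministic learner, both measures are within $1$ of $\sum_wp(w)^{1/\alpha}$. On words of length one, a deterministic majority vote with $n\ge2\alpha$ keeps this sum bounded, by the calculation giving (4) below. An infinite alphabet alone therefore does not cause the failure.*

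## 5 WHEN THE REVERSE FORM WINS

Corollary 3.1 allows the reverse form to save a factor of order $\alpha$ in sample size. This saving does occur.

**Theorem 5.1.** *Let $0<\delta\le1/4$ and $\alpha\ge1$, and let $d\ge4$ be an integer. For every sufficiently large square $q$, there is a problem with finite spaces and $\{0,1\}$-valued loss such that:*

*(a) $n^R_\alpha(\delta)\le C_\delta(\alpha^2+d)$, where $C_\delta$ depends only on $\delta$;*

*(b) every learner with at most $\alpha d/2$ samples and excess risk at most $1/4$ has $F_\alpha\ge q^{d/2}/2-1$ for some $\mu\in\mathcal P$.*

*Proof Sketch.* The task is to identify one of $q^d$ random codewords. Pure noise imitates any given codeword with probability $q^{-n}$, which contributes about $q^{d-n/\alpha}$ to the forward measure. A learner that guesses uniformly when decoding fails gives every codeword marginal probability at least of order $q^{-d}$. This makes the same coincidences negligible in the reverse measure. Expansion of the code extends the estimate to every distribution. The full proof is in Appendix C. $\square$

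**The Resulting Exchange Rates.** Fix $\delta\le1/24$. Apply Theorem 5.1 with $d=\max\{4,\lceil\alpha^2\rceil\}$ and Theorem 4.1 with parameter $\delta/9$. Together with Corollary 3.1, they determine the following worst-case ratios, over problems with finite denominator. The constants depend only on $\delta$.

| Conversion | $1\le\alpha<2$ | $2\le\alpha<\infty$ |
|---|---|---|
| Reverse to forward: $n^F_\alpha(6\delta)/n^R_\alpha(\delta)$ | $\Theta(1)$ | $\Theta(\alpha)$ |
| Forward to reverse: $n^R_\alpha(6\delta)/n^F_\alpha(\delta)$ | $\Theta(1/(2-\alpha))$ | $\infty$ |

## 6 CONCLUSION AND FUTURE WORK

At fixed tolerance, reversing the arguments of $V_\alpha$ can save a factor of order $\alpha$ in sample size, and no more. From $\alpha=2$ onward, the reverse form can also fail on a problem that the forward form certifies. The direction chosen in the variance bound of OMMB thus affects which problems it can certify.

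Our examples use general bounded losses and require accuracy only on a specified family. We do not prove a separation for binary classification. Three questions remain:

- **Classification:** Does the failure in Theorem 4.1 occur for a partial binary concept class?
- **Finite Alphabets:** How fast must $R_2$ grow with the word length and alphabet size? Our Ramsey argument gives no useful rate.
- **Characterization:** Which problems admit accurate learners with bounded $R_2$, and does the answer change at higher finite orders?

## REFERENCES

N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.

R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff. Learners that use little information. ALT, 2018.

S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

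M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. STOC, 2023.

Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.

A. R. Esposito, M. Gastpar, I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Trans. Inf. Theory*, 2021.

A. R. Esposito, M. Gastpar, I. Issa. Sibson $\alpha$-mutual information and its variational representations. arXiv:2405.08352, 2024.

B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS, 2021.

A. Kalavasis, A. Karbasi, S. Moran, G. Velegkas. Statistical indistinguishability of learning algorithms. ICML, 2023.

R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.

M. M. Mojahedian, S. Beigi, A. Gohari, M. H. Yassaee, M. R. Aref. A correlation measure based on vector-valued $L_p$-norms. *IEEE Trans. Inf. Theory*, 2019.

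M. H. Momeni Hamaneh, M. M. Mojahedian, M. H. Yassaee. Generalization bounds via vector-valued $L_p$ correlation $V_\alpha$. arXiv:2610.29425, 2026.

S. Moran, H. Schefler, J. Shafer. The Bayesian stability zoo. NeurIPS, 2023.

OMMB. *One Measure, Many Bounds: Bridging TV, Variance, and Mutual Information*. Manuscript.

S. Verdú. $\alpha$-mutual information. Information Theory and Applications Workshop, 2015.

A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

## A PROOF OF THEOREM 3.1

We use correlated sampling in the following form (see Angel & Spinka, 2019). On a countable set, one random seed $r$ defines variables $Y(P,r)\sim P$, for all distributions $P$, such that

$$\Pr_r\big(Y(P,r)\ne Y(Q,r)\big)\le\|P-Q\|_1.$$

**Step 1: The learner.** Split the sample into batches $S_1,\dots,S_k$ of size $m$. Draw one seed $r$ and set $Y_b=Y(p(\cdot|S_b),r)$, where $p$ is the given learner. Let $v_y$ be the fraction of batches with $Y_b=y$, and put

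$$\theta_y=\pi(v_y-\tfrac12)_+,\qquad\phi_y=\sin^2\theta_y,\qquad\phi_\perp=\cos^2\big(\max_y\theta_y\big).$$

At most one angle is nonzero, so the $\phi$'s sum to one. Output $y$ with probability $\phi_y$ and a fixed default hypothesis with probability $\phi_\perp$. For each $w\in\mathcal W\cup\{\perp\}$, changing one batch changes both $\phi_w$ and $\sqrt{\phi_w}$ by at most $\pi/k$.

**Step 2: Accuracy.** Fix $\mu\in\mathcal P$. Since $\phi_y\le2v_y$ and $\mathbb Ev_y=p(y)$, the outcomes other than $\perp$ contribute at most $2\varepsilon$ to the excess risk.

Let $Y^*=Y(p(\cdot),r)$ be the correlated sample from the marginal. Then

$$\phi_\perp\le\pi\big(1-\max_yv_y\big)\le\pi(1-v_{Y^*}).$$

Correlated sampling gives $\mathbb E(1-v_{Y^*})\le V_1$. The default therefore contributes at most $\pi\rho$.

**Step 3: Rare outcomes.** Now let $\mu$ be arbitrary. By Section 2.3, it suffices to bound $F_\alpha$ and $J_\alpha$ for each fixed seed, keeping $\perp$ as a separate outcome.

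Let $a_y=\Pr(Y_1=y\mid r)$, and call $y$ *light* if $a_y\le1/16$. At most 16 outcomes, including $\perp$, are not light. A union bound gives $\mathbb E\phi_y\le\Pr(v_y>1/2)\le(4a_y)^{k/2}$. Hence, whenever $ku\ge2$,

$$\sum_{y\text{ light}}(\mathbb E\phi_y)^u\le\sum_y4a_y\,4^{1-ku/2}=16\cdot2^{-ku}.\tag{4}$$

**Step 4: The forward measure.** By the bounded differences inequality, each $\phi_w$ is $\pi^2/(4k)$-subgaussian. Thus $\|\phi_w-\mathbb E\phi_w\|_\alpha\le C\sqrt{\alpha/k}$, and we use this for the outcomes that are not light.

For light outcomes, use $\|\phi_y-\mathbb E\phi_y\|_\alpha\le2(\mathbb E\phi_y)^{1/\alpha}$. If $k\ge2\alpha$, then (4) bounds their total by $32\cdot2^{-k/\alpha}\le32\sqrt{\alpha/k}$.

**Step 5: The reverse measure.** Step 1 gives $(\phi_w-\phi_w^{(b)})_+\le2\pi\sqrt{\phi_w}/k$. By (3), $\mathrm{Var}\,\phi_w\le4\pi^2\mathbb E\phi_w/k$. For $\alpha\le2-4/k$, Jensen's inequality and (4) with $u=1-\alpha/2$ yield

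$$J_\alpha\le\Big(\frac{4\pi^2}k\Big)^{\alpha/2}\sum_w(\mathbb E\phi_w)^{1-\alpha/2}\le20\Big(\frac{4\pi^2}k\Big)^{\alpha/2}.$$

Equation (2) completes the proof. $\square$

## B PROOF OF THEOREM 4.1

### B.1 THE UPPER BOUND

Given one word $Z$, output $(i,Z_i)$ for a uniformly random position $i$. On $\mathcal P_\delta$, this learner has expected risk at most $\delta$ and

$$V_1\le\mathbb E\|p(\cdot|Z)-p(\cdot|Z')\|_1\le2\delta.$$

Theorem 3.1 with $k=n$ proves (a), because $2+2\pi<9$. This learner also shows that $\inf_wL_\mu(w)\le\delta$ on $\mathcal P_\delta$.

### B.2 REDUCTION TO COMPARISON LEARNERS

Suppose that (b) fails. By (2), there are a learner and a finite $B$ such that

$$\mathbb EL_\mu(W)\le\tfrac12\quad\text{and}\quad U_\alpha\le B\qquad\text{for all }\mu\in\mathcal P_\delta.\tag{5}$$

View a sample of words from $[N]^t$ as an $n\times t$ array. A *comparison learner* has outputs in $([t]\times[N])\cup\{\perp\}$, where $\perp$ has loss one, and has two properties:

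- It never outputs $(i,a)$ when $a$ is absent from column $i$.
- Otherwise, $p((i,a)|s)$ depends only on $i$, the order relations (including equalities) within each column, and the rows of column $i$ that contain $a$.

**Lemma B.1.** *If (5) holds, then for all $t$ and $N$ some comparison learner satisfies (5) for all $\mu\in\mathcal P_\delta$ supported on $[N]^t$.*

*Proof.* Consider pairs $(s,(i,a))$ with $s\in(\mathbb N^t)^n$ and $i\le t$. The *type* of a pair consists of $i$ and the order relations among its $nt+1$ letters. There are finitely many types, and a pair is determined by its type and its set of letters.

Fix an integer $h$. For each type, color the sets of letters of the appropriate size by $\lfloor h\,p((i,a)|s)\rfloor$. Ramsey's theorem says that a finite coloring of the subsets of a fixed finite size of an infinite set is constant on some infinite subset. Apply it once per type. We obtain an infinite $H\subset\mathbb N$ on which pairs of equal type have probabilities within $1/h$.

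Choose $tN$ increasing elements of $H$, leaving at least $h$ unused elements of $H$ between consecutive choices. Identify the alphabet $[N]$ at position $i$ with the $i$-th block of $N$ chosen elements. This embedding preserves membership in $\mathcal P_\delta$. It also fixes all order relations between different columns.

Suppose a letter $a$ of block $i$ is absent from column $i$. Replacing $a$ by any of the next $h$ elements of $H$ preserves the type. Those $h$ output probabilities sum to at most one, so $p((i,a)|s)\le2/h$.

Merge all outputs other than the $tN$ embedded pairs into $\perp$. This preserves the risk on embedded words and does not increase $U_\alpha$. We now have, for each $h$, a kernel between two fixed finite sets. Let $h\to\infty$ along a convergent subsequence. The limit is a comparison learner.

For each fixed $\mu$, the risk is continuous in the kernel. The quantity $U_\alpha$ is lower semicontinuous, as one sees by discarding outputs whose limiting marginal is zero. Hence the limit satisfies (5). $\square$

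### B.3 THE LOWER BOUND

**Step 1: Noise at many scales.** The assumption $\alpha>2-1/n$ gives $\beta:=1-n(2-\alpha)_+\in(0,1]$. Fix any $T\ge2$, and choose integers

$$1=M_0<M_1<\dots<M_n,\qquad M_u^\beta\ge T\,M_{u-1}^n\quad(1\le u\le n).\tag{6}$$

The alphabet $[N]$ consists of the following, in increasing order:

- one *core* letter;
- $n$ *lower guard* letters;
- $n$ disjoint *pools*, of sizes $M_1,\dots,M_n$;
- $n$ *upper guard* letters.

Let $\nu$ give mass $1/(4n)$ to each guard and mass $1/(2nM_u)$ to each letter of pool $u$. No letter has $\nu$-mass above $1/4$. Set

$$\kappa=\frac\delta{16n},\qquad\lambda=\frac{\kappa^nM_n^{-3n}}{18n^2},\qquad t=\Big\lceil\frac2{\lambda\delta}\Big\rceil,$$

and take the comparison learner of Lemma B.1 for these $t$ and $N$.

For $x\in[\delta/4,1]^t$, let $\mu_x$ have independent letters. Letter $i$ is drawn from $\nu$ with probability $x_i$ and is the core letter otherwise. At every position, each guard has probability at least $\kappa$, and each letter of pool $u$ has probability in $[\kappa/M_u,1/M_u]$.

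**Step 2: Forcing the learner to spread.** Let $f_i(x)$ be the probability under $\mu_x$ that the output names position $i$. This is continuous in $x$. Consider the map that replaces each $x_i$ by $x_i+f_i(x)-\lambda$, clipped to $[\delta/4,1]$. Brouwer's theorem gives a fixed point $x$, at which

$$x_i<1\ \Rightarrow\ f_i(x)\le\lambda,\qquad x_i>\delta/4\ \Rightarrow\ f_i(x)\ge\lambda.$$

At most $1/\lambda\le\delta t/2$ positions have $x_i>\delta/4$. At every other position, two draws disagree with probability at most $\delta/2$. Thus $\mu_x\in\mathcal P_\delta$. We use this distribution from now on.

Let $I=\{i:x_i<1\}$. Every output that does not name a position in $I$ has risk at least $3/4$. By (5),

$$\sum_{i\in I}f_i(x)\ge\tfrac13,\qquad\max_{i\in I}f_i(x)\le\lambda.\tag{7}$$

**Step 3: The same coefficients govern every scale.** A *marked pattern* $\tau$ specifies the order relations within a column and marks one of its distinct letters. Let $|\tau|\in[n]$ be the multiplicity of that letter.

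The columns are independent and the learner is a comparison learner. So, given column $i$, the probability of outputting its marked letter at position $i$ depends only on $i$ and $\tau$. Call this probability $\sigma(i,\tau)$, and put

$$\sigma_j=\sum_{i\in I}\sum_{|\tau|=j}\sigma(i,\tau).$$

Since $f_i(x)\le\sum_\tau\sigma(i,\tau)$, equation (7) gives $\max_j\sigma_j\ge1/(3n)$.

Fix a letter $a$ of pool $u$ and a marked pattern with $|\tau|=j$. The probability that column $i$ has this pattern, with marked letter $a$, is at most $M_u^{-j}$. It is at least $\kappa^nM_u^{-j}$, because the unmarked rows can be filled with guards in the required order.

Let $D_{u,j}(S)$ be the set of pairs $(i,a)$ such that $i\in I$, the letter $a$ lies in pool $u$, and $a$ occurs exactly $j$ times in column $i$. Summing over positions, letters and patterns gives

$$\kappa^n\sigma_jM_u^{1-j}\le\Pr\big(W\in D_{u,j}(S)\big)\le\sigma_jM_u^{1-j}.\tag{8}$$

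**Step 4: A scale that cannot be hidden.** For each $u=0,\dots,n$, choose $j_u\in[n]$ maximizing $\sigma_jM_u^{-j}$. The maximum is at least $M_u^{-n}/(3n)$.

By the pigeonhole principle, there are $v<u$ with $j_v=j_u=:j$. Write $M=M_u$, $D(S)=D_{u,j}(S)$ and $G=\sigma_jM^{1-j}$. Maximality at scale $v$ gives

$$\sigma_j\ge\frac{M_v^{-n}}{3n}\ge\frac{M_{u-1}^{-n}}{3n}.$$

Combining this with (6), and using maximality at scale $u$ for the second inequality, we obtain

$$\sigma_jM^\beta\ge\frac T{3n},\qquad G\ge\frac{M_n^{-n}}{3n}.\tag{9}$$

**Step 5: Comparing conditional and marginal mass.** Define

$$Q(S)=\sum_{w\in D(S)}p(w|S),\qquad X(S)=\sum_{w\in D(S)}p(w).$$

Then $0\le Q\le1$, and (8) gives $\mathbb EQ\ge\kappa^nG$.

The learner never outputs an absent letter. By (8) and the choice of $j$, the pairs with position in $I$ and letter in pool $u$ therefore have total marginal probability at most $nG$. Each such pair belongs to $D(S)$ with probability at most $2^nM^{-j}$. Hence

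$$\mathbb EX\le\xi:=n2^nM^{-j}G.$$

The variable $X$ is a sum of independent contributions, one for each column in $I$. By (7), each contribution lies in $[0,\lambda]$. Thus $\mathrm{Var}\,X\le\lambda\xi$, and Chebyshev's inequality gives

$$\Pr(X>2\xi)\le\lambda/\xi\le\kappa^nG/2.$$

The last step uses $\xi G\ge M_n^{-3n}/(9n^2)$, which follows from (9), and the definition of $\lambda$. Consequently,

$$\mathbb E\big[Q\,\mathbf 1\{X\le2\xi\}\big]\ge\kappa^nG/2.$$

**Step 6: Conclusion.** Hölder's inequality gives, for almost every sample,

$$Q(S)\le X(S)^{1/\alpha'}\Big(\sum_w\frac{p(w|S)^\alpha}{p(w)^{\alpha-1}}\Big)^{1/\alpha}.$$

With $c=\kappa^n/(n2^{n+2})$, it follows that

$$B\ge U_\alpha\ge\frac{\kappa^nG/2}{(2\xi)^{1/\alpha'}}\ge c\,\big(\sigma_jM^{1-j(2-\alpha)}\big)^{1/\alpha}\ge c\Big(\frac T{3n}\Big)^{1/\alpha}.$$

The last inequality uses $1-j(2-\alpha)\ge\beta$ and (9). Neither $B$ nor $c$ depends on $T$, so letting $T\to\infty$ gives a contradiction. $\square$

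## C PROOF OF THEOREM 5.1

Let $A\ge2$ be a constant, to be chosen depending only on $\delta$. Set

$$\eta=\delta/2,\qquad\lambda=A\alpha,\qquad n=\max\{16d,\lceil A^4\alpha^2\rceil\},\qquad t=\lceil n^2/\delta\rceil,\qquad K=q^d.$$

**Step 1: The code.** Draw $K$ independent uniform words from $[q]^t$, and identify each with its graph in $\mathcal Z=[t]\times[q]$. We need the standard expansion property

$$\text{any }g\le\sqrt q\text{ codewords cover at least }(t-4d)g\text{ points.}\tag{10}$$

To verify it, expose the letters of $g$ words one at a time. Each repeats an earlier letter at the same position with conditional probability at most $q^{-1/2}$. The probability of at least $4dg$ repeats is therefore at most $2^{tg}q^{-2dg}$. By a union bound, (10) fails with probability at most $\sum_{g\ge1}(2^tq^{-d})^g$, which is below one for large $q$.

Fix a code satisfying (10) and take it as $\mathcal W$. Two codewords share at most $8d\le t/2$ points. Let $\ell(f,z)=\mathbf 1\{z\notin f\}$. The family $\mathcal P$ consists of the uniform distribution $\mu_f$ on each codeword $f$ and the uniform distribution $\mu_0$ on $\mathcal Z$.

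**Step 2: The forward lower bound.** Consider a learner with $m\le\alpha d/2$ samples and excess risk at most $1/4$. Under $\mu_f$, every other codeword has risk at least $1/2$. So the learner outputs $f$ with probability at least $1/2$.

Since $\mu_0\ge\mu_f/q$ pointwise, we have $\|p(f|S)\|_\alpha\ge q^{-m/\alpha}/2$ under $\mu_0$. Summing over $f$ gives $F_\alpha\ge q^{d-m/\alpha}/2-1$, which proves (b).

**Step 3: The reverse learner.** Let $N_f$ count the distinct sample points lying on $f$. Define

$$\psi_f=e^{-\lambda(1-N_f/n)},\qquad\phi_f=\psi_f\,\mathbf 1\{N_f>3n/4\}.$$

Distinct codewords satisfy $N_f+N_g\le n+8d\le3n/2$, so at most one $\phi_f$ is nonzero. Output $f$ with probability $(1-\eta)\phi_f$. With the remaining probability, output a uniform codeword.

Under $\mu_f$, all sample points are distinct with probability at least $1-\delta/2$. The output is therefore $f$ with probability at least $1-\delta$. Under $\mu_0$, all hypotheses have equal risk. The excess risk is thus at most $\delta$.

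**Step 4: Splitting the reverse measure.** Fix any $\mu$. The marginal satisfies $p(f)\ge\max\{\mathbb E\phi_f/2,\ \eta/K\}$, and

$$p(\cdot|S)-p(\cdot)=(1-\eta)\sum_f(\phi_f-\mathbb E\phi_f)(\mathbf 1_f-1/K).$$

Consider the norm $u\mapsto(\sum_w|u(w)|^\alpha/p(w)^{\alpha-1})^{1/\alpha}$. The vector $\mathbf 1_f$ has norm $p(f)^{-1/\alpha'}\ge1$, and the constant vector $1/K$ has norm at most $1/\eta$. Therefore

$$R_\alpha\le\frac2\eta\sum_fD_f,\qquad D_f:=\frac{\mathbb E|\phi_f-\mathbb E\phi_f|}{p(f)^{1/\alpha'}}.\tag{11}$$

Let $b_f$ be the least $\mu$-mass of a subset of $f$ of size $t-4d$. Number the codewords so that $b_1\ge b_2\ge\cdots$. By (10) and Hall's theorem, any $g\le\sqrt q$ codewords contain pairwise disjoint subsets of size $t-4d$. Hence $b_i\le1/\min\{i,\sqrt q\}$.

If $N_i>3n/4$, then more than $n/2$ observations lie in the subset defining $b_i$, because $4d\le n/4$. A union bound gives

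$$\mathbb E\phi_i\le\big(4/\min\{i,\sqrt q\}\big)^{n/2}.\tag{12}$$

**Step 5: Three ranges of codewords.**

*For $i\le16$:* Resampling one observation gives $(\psi_i-\psi_i^{(b)})_+\le(\lambda/n)\psi_i$. By (3), $\mathrm{Var}\,\psi_i\le A^{-2}\,\mathbb E\psi_i^2$, so the standard deviation of $\psi_i$ is at most $2\mathbb E\psi_i/A$. Also $0\le\psi_i-\phi_i\le e^{-\lambda/4}$, and trivially $\mathbb E|\phi_i-\mathbb E\phi_i|\le2\mathbb E\phi_i$. Together these give

$$\mathbb E|\phi_i-\mathbb E\phi_i|\le\frac2A\mathbb E\phi_i+2\min\{\mathbb E\phi_i,e^{-\lambda/4}\}\le\Big(\frac2A+2e^{-A/4}\Big)(\mathbb E\phi_i)^{1/\alpha'}.$$

Thus $D_i\le4/A+4e^{-A/4}$.

*For $16<i\le\sqrt q$:* We have $D_i\le4(\mathbb E\phi_i)^{1/\alpha}$. By (12), these terms sum to at most $4\sum_{i>16}(4/i)^{A^4/2}$, which tends to zero as $A\to\infty$.

*For $i>\sqrt q$:* We have $D_i\le2K\,\mathbb E\phi_i/\eta$. By (12), these terms sum to at most $(2/\eta)2^nq^{2d-n/4}$. Since $n\ge16d$, this tends to zero as $q\to\infty$.

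Choose $A$ so that the first two ranges contribute at most $\delta/2$ to (11). Then take $q$ large enough that the third does too. Neither choice depends on $\mu$, so $R_\alpha\le\delta$ for every distribution. This proves (a). $\square$
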